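# RESTARTED PRIVATE SUBGRADIENT DESCENT IS OPTIMAL IN HIGH DIMENSION FOR INEXACT ORACLES AND QUASICONVEX OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the private-proxy model, an optimizer sees first-order information only through $\rho$-zCDP replies to batches of at most $\bar m$ queries. For Lipschitz convex objectives with $(\theta,\lambda)$ growth, $\theta\ge2$, restarted subgradient descent reaches excess error $\alpha$ with $O(K\Psi)$ evaluations. Here $K$ is the non-private number of updates, and $\Psi=\max\{1,\sqrt{d/\rho},d/(\bar m\rho)\}$ is the cost of one private update in dimension $d$. The published lower bound of this product form was recently refuted, and the privacy terms in its replacement are smaller by a factor of at least $\sqrt K$.

We prove that the product lower bound holds once the oracle may return affine minorants with worst-case error $\nu\alpha$. For $1/K\le\nu\le1$, $K\ge2^{14}$ and $d\gtrsim K^2\log(K\Psi)$, every method needs $\Omega(K\max\{1,\nu\sqrt{d/\rho},\nu^2d/(\bar m\rho)\})$ evaluations. For each fixed $\nu\le1/8$, the restarted method matches this bound up to a constant factor. In the same regime, the complexity is $\Theta(K\Psi)$ with exact oracles for a single quasiconvex objective with growth, and for convex feasibility with a margin. For exact convex oracles, unrestricted batches and $(\epsilon,\delta)$-private replies with $\epsilon\le1$ and $\delta\le1/2$, it is $\Theta(K\epsilon^{-1}\log(1+\epsilon/\delta))$ when $d\gtrsim K^2\log(K/\delta)$. We do not settle the case of exact convex oracles with zCDP replies.

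## 1 INTRODUCTION

Differential privacy (Dwork et al., 2006) is commonly enforced in empirical risk minimization by privatizing gradients. The objective is

$$F(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad w\in\mathcal W\subseteq\mathbb R^d,$$

and the optimizer receives a private summary of each batch of component evaluations. Menart & Nikolov (2026) formalize this as the *private-proxy* model. They ask how many evaluations are needed for expected excess error $\alpha$.

Anonymous (2026) studies this question for $L$-Lipschitz convex losses whose average has $(\theta,\lambda)$ growth, with every feasible point within distance $R$ of a minimizer. Put

$$K:=\min\left\{\frac{L^2R^2}{\alpha^2},\ L^2\lambda^{-2/\theta}\alpha^{-2(\theta-1)/\theta}\right\},\qquad \Psi:=\max\left\{1,\sqrt{\frac d\rho},\frac d{\bar m\rho}\right\}.\tag{1}$$

That paper's restarted method makes $O(K)$ updates at cost $O(\Psi)$ each. Its accelerated method improves on $K\Psi$ only when $d<K^2$. Its strongest lower bound, Theorem B7, holds under additional conditions and is

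$$\Omega\left(\max\left\{K,\sqrt{\frac{Kd}{\rho}},\frac{\kappa d}{\bar m\rho}\right\}\right),\qquad K^{1/3}\le\kappa\le K^{1/2}.\tag{2}$$

Menart & Nikolov had stated a lower bound of the product form $K\Psi$ under a restriction on distinct queries. Anonymous (2026, Appendix B.5) gives a counterexample to that statement.

The counterexample relies on smoothing and acceleration with exact subgradients. The restarted method needs much less: it tolerates oracle errors of order $\alpha$, and after normalization it does not need convexity. This suggests a question: *can a method that keeps either property beat the product $K\Psi$?* We show that in high dimension it cannot.

**Contributions.** All three results assume that $K$ exceeds a universal constant. None restricts the number of distinct queries.

**1. A product lower bound for inexact subgradients.** We keep the convex growth class and allow oracle error $\nu\alpha$, with $1/K\le\nu\le1$. For every $n\ge1$ and $d\gtrsim K^2\log(K\Psi)$, we prove the lower bound

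$$\Omega\left(K\max\left\{1,\ \nu\sqrt{d/\rho},\ \nu^2d/(\bar m\rho)\right\}\right).$$

For fixed $\nu\le1/8$, this improves both privacy terms of (2) by a factor of order at least $\sqrt K$, and the restarted method is minimax optimal. As $\nu$ increases from $K^{-1/2}$ to a constant, the middle term moves from the lower bound (2) to the known upper bound.

**2. Product lower bounds for exact oracles.** In the same dimensions, the complexity is $\Theta(K\Psi)$ for a single Lipschitz quasiconvex objective with growth. The same holds for convex feasibility with a margin, under either first-order or separation access.

**3. A tight bound for approximate privacy.** Suppose replies are $(\epsilon,\delta)$-private, with $\epsilon\le1$ and $\delta\le1/2$, and batches are unrestricted. For $d\gtrsim K^2\log(K/\delta)$, the convex class with exact oracles has complexity $\Theta(K\epsilon^{-1}\log(1+\epsilon/\delta))$.

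## 2 Related Work and Positioning

**Private and information-limited oracles.** The closest results are those of Menart & Nikolov (2026) and Anonymous (2026). From the latter we take the restarted algorithm, the information bound for one zCDP interaction, and the device of obtaining growth from a minimizer on the boundary of a ball (Lemma B8 there).

Acharya et al. (2021) prove bounds of order $d/\alpha^2$ under local privacy and communication constraints. Their proxy sees one stochastic gradient at a time, and the hardness comes from mean estimation. Our instances consist of one deterministic function, and our proxy may process large batches jointly. Lower bounds are also known for binary queries (Basu et al., 2023), exact function values (Kerger, 2026) and limited memory (Menart et al., 2026). These do not address privacy.

**Sequential hard instances.** Our construction descends from the chain of hidden directions of Nemirovski (1994). Its norm term is a homogeneous variant of the wall function of Bubeck et al. (2019). The idea of using such a term to force accurate estimation of each direction is due to Menart & Nikolov (2026), who use projection onto a random subspace. They demand information from the final output, and Anonymous (2026) shows that this demand fails. We demand it from intermediate queries, one direction at a time.

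**Inexact oracles and quasiconvexity.** The tolerance of subgradient methods to approximate subgradients is classical (Kiwiel, 2004). So is the use of normalized gradients for quasiconvex functions (Nesterov, 1984; Hazan et al., 2015). Devolder et al. (2014) show that fast methods for smooth problems must accumulate oracle errors. Theorem 4.1 is a trade-off of the same kind, but it is caused by privacy: without privacy, $O(K)$ evaluations suffice for every $\nu\le1/8$.

## 3 Preliminaries and Problem Formulation

Norms are Euclidean, and $\mathbb B(r)$ is the closed ball of radius $r$ about the origin. Terms containing $1/\bar m$ vanish when $\bar m=\infty$. All oracles and decision rules are measurable.

**Definition 3.1** (Private proxy (Menart & Nikolov, 2026))**.** An *admissible response* is a pair $(y,g)\in\mathbb R\times\mathbb B(L)$. In each round, the optimizer submits a batch of at most $\bar m$ queries from $\mathbb R^d\times[n]$, with repetitions allowed. The proxy computes a reply from the responses, the batch, the released history and fresh randomness.

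We call the proxy *$\rho$-zCDP* (Bun & Steinke, 2016) or *$(\epsilon,\delta)$-private* if, for every history and batch, the reply has that property under replacement of one response by another admissible response.

**Remark 3.2** (Privacy model)**.** As in the earlier work, this constrains individual replies. It does not imply that the whole run is private with respect to the dataset.

**Definition 3.3** (Growth)**.** Let $\theta\ge2$. Let $\mathcal W$ be a public closed convex set on which $F$ attains its minimum $F^\star$, with minimizer set $W^\star$. We say that $F$ has *growth* if, for all $w\in\mathcal W$,

$$F(w)-F^\star\ge\lambda\operatorname{dist}(w,W^\star)^\theta,\qquad \operatorname{dist}(w,W^\star)\le R.$$

With $D_\alpha:=\min\{R,(\alpha/\lambda)^{1/\theta}\}$, we have $K=L^2D_\alpha^2/\alpha^2$.

**Definition 3.4** (Convex class $\mathfrak F^\nu$)**.** Each $f_i$ is convex and $L$-Lipschitz on $\mathbb R^d$, and their average has growth. The oracle is a fixed deterministic map. Its response $(y,g)$ to $(w,i)$ satisfies

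$$y\ge f_i(w)-\nu\alpha,\qquad f_i(z)\ge y+\langle g,z-w\rangle\quad\text{for all }z\in\mathbb R^d.$$

The class $\mathfrak F^0$ is the class of Anonymous (2026). Errors of this form arise, for example, when a loss is a maximum of convex functions and the inner maximization is solved approximately.

**Definition 3.5** (Quasiconvex class $\mathfrak Q$)**.** Here $n=1$, and $F$ is quasiconvex, $L$-Lipschitz on $\mathbb R^d$, and has growth. The response at $w$ is an admissible pair $(F(w),g)$ such that $\langle g,z-w\rangle\le0$ whenever $F(z)\le F(w)$. We require $g\ne0$ if $F(w)>F^\star$.

**Definition 3.6** (Feasibility class $\mathfrak S$)**.** An instance is a convex $L$-Lipschitz function $\phi$ on $\mathbb R^d$ with an exact first-order oracle. The set $\{\phi\le0\}$ contains a ball of radius $\gamma$ whose center lies in $\mathbb B(D)$. For this class we put $K:=D^2/\gamma^2$.

**Definition 3.7** (Minimax complexity)**.** An optimizer–proxy pair *solves* $\mathfrak F^\nu$ or $\mathfrak Q$ if, on every instance, it returns $\widehat w\in\mathcal W$ with $\mathbb E[F(\widehat w)-F^\star]\le\alpha$. It solves $\mathfrak S$ if $\mathbb P(\phi(\widehat w)\le0)\ge7/8$ on every instance.

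We write $\mathfrak T_{\rho,\bar m}$ for the infimum, over solving pairs with a $\rho$-zCDP proxy, of the worst-case expected number of evaluations. We write $\mathfrak T^{\epsilon,\delta}$ for the same quantity with $(\epsilon,\delta)$-private proxies and $\bar m=\infty$.

## 4 Lower Bounds for Gradient Complexity

Throughout, $c,C>0$ are universal constants, and $\rho>0$ and $\bar m\in\mathbb N_{\ge1}\cup\{\infty\}$ are arbitrary. The main case below is $k=K$. Smaller $k$ gives bounds in lower dimension.

**Theorem 4.1** (Inexact convex oracles)**.** *Let $n\ge1$, $2^{14}\le k\le K$, $1/k\le\nu\le1$ and $d\ge Ck^2\log(k\Psi)$. Then*

$$\mathfrak T_{\rho,\bar m}(\mathfrak F^\nu)\ge c\,k\max\left\{1,\ \nu\sqrt{\frac d\rho},\ \frac{\nu^2d}{\bar m\rho}\right\}.$$

Thus, in these dimensions, a method that improves on $K\sqrt{d/\rho}$ by a factor $r\le K$ can tolerate oracle error only $O(\alpha/r)$.

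For fixed $\nu$, $\rho=1$, $\bar m=\infty$ and large $K$ and $d$, we may also take $k\asymp\min\{K,\sqrt{d/\log d}\}$. This gives $\Omega(\min\{K\sqrt d,\ d/\sqrt{\log d}\})$, which has the shape of the truncated bound that Menart & Nikolov state for exact oracles.

**Theorem 4.2** (Quasiconvex objectives and feasibility)**.** *Let $2^{14}\le k\le K$ and $d\ge Ck^2\log(k\Psi)$. Then*

$$\mathfrak T_{\rho,\bar m}(\mathfrak Q)\ge ck\Psi,\qquad \mathfrak T_{\rho,\bar m}(\mathfrak S)\ge ck\Psi.$$

A separation answer can be computed from a single first-order response. The second bound therefore also holds for separation oracles.

**Theorem 4.3** (Approximate privacy)**.** *Let $n\ge1$, $0<\epsilon\le1$, $0<\delta\le1/2$, $K\ge2^{14}$ and $d\ge CK^2\log(K/\delta)$. With $\Phi:=\epsilon^{-1}\log(1+\epsilon/\delta)$,*

$$\mathfrak T^{\epsilon,\delta}(\mathfrak F^0)\ge cK\Phi.$$

**Proof overview.** A batch of size $M$ can release about $\rho M^2$ nats. A bound on the total information required is therefore too weak, since one large batch could supply all of it. We force the information to be acquired in $N=\Theta(k)$ separate stages.

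*The instance.* The objective is the maximum of a wall term and $N$ pieces $a-\langle x,v_i\rangle$, where the $v_i$ are hidden orthonormal vectors. The wall dominates whenever the query has a component of length $2a$ or more outside the hidden span. Among nearly tied pieces, the oracle prefers the earliest. To see $v_{j+1}$, a query must therefore satisfy $\langle x,v_j\rangle>2\beta a$ while staying inside the wall, where $\beta$ measures the strength of the preference. Producing such a query takes $\Omega(\beta^2d)$ nats about $v_j$.

*The role of inexactness.* With an exact convex oracle, each preference is paid for in function value, and the construction gives only $\beta\asymp1/N$. An inexact oracle can reuse the same slack at every stage, which gives $\beta\asymp\nu$. A quasiconvex objective obtains constant $\beta$ by flattening the later pieces. Under approximate privacy, $\beta\asymp1/N$ already suffices. Appendix A contains the proofs.

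## 5 Upper Bounds for Gradient Complexity

The matching algorithm is that of Anonymous (2026), with a standard preprocessing step. Define the *direction* of a response $(y,g)$ as follows, with $0/0=0$:

- for $\mathfrak F^\nu$, it is $g$;
- for $\mathfrak Q$, it is $Lg/\|g\|$;
- for $\mathfrak S$, it is $\mathbf 1\{y>0\}\,Lg/\|g\|$, which needs only separation access.

Let $G(w)$ be the average direction at $w$ over the $n$ components.

**Lemma 5.1** (Private estimator)**.** *There is a conditionally unbiased estimator $\widehat G(w)$ of $G(w)$ with second moment at most $2L^2$. It uses $O(\Psi)$ evaluations with a $\rho$-zCDP proxy. It uses $O(\Phi)$ evaluations with an $(\epsilon,\delta)$-private proxy when $\epsilon\le1$, $\delta\le1/2$ and $\bar m=\infty$.*

A *phase* with parameters $(\eta,T)$ runs $w_{t+1}=\Pi_{\mathcal W}(w_t-\eta\widehat G(w_t))$ and returns a uniformly random point among $w_0,\dots,w_{T-1}$. For convex objectives it may return their average, as the original algorithm does.

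**Algorithm 1** Restarted method for $\mathfrak F^\nu$ and $\mathfrak Q$

1. Start at any feasible point.
2. If $\alpha\ge\lambda R^\theta$, run one phase with $\eta=\alpha/(2L^2)$ and $T=\lceil4K\rceil$, and return its output.
3. Otherwise, put $\Delta_j=2^{-j}\min\{LR,(L^\theta/\lambda)^{1/(\theta-1)}\}$. For each $j\ge0$ with $\Delta_j>\alpha$, run a phase from the current point with
$$\eta_j=\frac{\Delta_j}{8L^2},\qquad T_j=\left\lceil16L^2\lambda^{-2/\theta}\Delta_j^{-2(\theta-1)/\theta}\right\rceil.$$
4. Return the last output.

**Theorem 5.2** (Upper bounds)**.** *Let $K\ge1$ and $0\le\nu\le1/8$. In every dimension, each of $\mathfrak F^\nu$, $\mathfrak Q$ and $\mathfrak S$ satisfies $\mathfrak T_{\rho,\bar m}=O(K\Psi)$. For $\epsilon\le1$ and $\delta\le1/2$, each also satisfies $\mathfrak T^{\epsilon,\delta}=O(K\Phi)$.*

Appendix B proves both statements. Combining Theorem 5.2 with Section 4 gives the following.

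**Corollary 5.3** (Matching bounds)**.** *Fix $\nu\in(0,1/8]$ and let $K\ge\max\{2^{14},1/\nu\}$. If $d\ge CK^2\log(K\Psi)$, then*

$$\mathfrak T_{\rho,\bar m}(\mathfrak F^\nu)=\Theta_\nu(K\Psi),\qquad \mathfrak T_{\rho,\bar m}(\mathfrak Q)=\Theta(K\Psi),\qquad \mathfrak T_{\rho,\bar m}(\mathfrak S)=\Theta(K\Psi).$$

*Under the hypotheses of Theorem 4.3, $\mathfrak T^{\epsilon,\delta}(\mathfrak F^0)=\Theta(K\Phi)$.*

## 6 Conclusion

When $d\gtrsim K^2\log(K\Psi)$, the bound $O(K\Psi)$ cannot be improved by any method that tolerates oracle errors of order $\alpha$ or that handles quasiconvex objectives. Any improvement for the original class must use both convexity and first-order answers that are accurate to $o(\alpha)$. Our results do not determine the zCDP complexity for exact convex oracles, the optimal dependence on a vanishing $\nu$, or the smallest dimension in which the product bound holds.

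## REFERENCES

J. Acharya, C. Canonne, P. Mayekar, and H. Tyagi. Information-constrained optimization: Can adaptive processing of gradients help? *NeurIPS*, 2021.

Anonymous. Growth geometry reduces gradient complexity in differentially private empirical risk minimization. Submission to ICLR 2027, 2026.

A. Basu, H. Jiang, P. Kerger, and M. Molinaro. Information complexity of mixed-integer convex optimization. *IPCO*, 2023.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

D. Desfontaines, J. Voss, B. Gipson, and C. Mandayam. Differentially private partition selection. *PoPETs*, 2022.

O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146, 2014.

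C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

E. Hazan, K. Levy, and S. Shalev-Shwartz. Beyond convexity: Stochastic quasi-convex optimization. *NeurIPS*, 2015.

P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

K. Kiwiel. Convergence of approximate and incremental subgradient methods for convex optimization. *SIAM Journal on Optimization*, 14, 2004.

M. Menart and A. Nikolov. On the gradient complexity of private optimization with private oracles. *COLT*, 2026. arXiv:2511.13999.

M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

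A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10, 1994.

Y. Nesterov. Minimization methods for nonsmooth convex and quasiconvex functions. *Matekon*, 29, 1984.

# A Proofs for the Lower Bounds

## A.1 The hard construction

For the growth classes put $D:=D_\alpha/2$. For $\mathfrak S$, the radius $D$ is given. Set

$$\mathcal W:=\mathbb B(D),\qquad N:=\lfloor k/4096\rfloor\ge4,\qquad a:=\frac D{\sqrt N},\qquad \tau:=\frac1{128k}.$$

The slope is $\ell:=L$ for $\mathfrak S$, and $\ell:=32\alpha/a$ otherwise. In the second case, $\ell=64\alpha\sqrt N/D_\alpha\le\alpha\sqrt K/D_\alpha=L$. The hypotheses of the theorems ensure that $d\ge2N$.

Let $v_1,\dots,v_N$ be a uniformly random orthonormal frame. Put $u:=a\sum_iv_i$, so that $\|u\|=D$. Let $P_j$ be the projection onto the orthogonal complement of $v_1,\dots,v_j$, with $P_0$ the identity. Define

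$$\mathcal C_j:=\{g\in\mathbb B(1):|\langle g,v_i\rangle|\le\tau\text{ for all }i\le j\},\qquad V_j(x):=\max_{g\in\mathcal C_j}\langle g,x\rangle.$$

Let $g_j(x)$ be the maximizer of least norm. It equals $\lim_{t\to\infty}\Pi_{\mathcal C_j}(tx)$, so it is measurable in $x$ and the frame. The function $V_j$ is convex and 1-Lipschitz, with subgradient $g_j(x)$. Since $\mathcal C_j$ contains every unit vector in the range of $P_j$,

$$V_j(x)\ge\|P_jx\|.\tag{3}$$

The *pieces* and their maximum are

$$p_0(x):=V_N(x)-\frac a4,\qquad p_i(x):=a-\langle x,v_i\rangle\quad(1\le i\le N),\qquad h:=\max_{0\le i\le N}p_i.$$

We write $\nabla p_0:=g_N$ and $\nabla p_i:=-v_i$. Since $V_N(u)\le Na\tau\le a/4$, we have $p_0(u)\le0$ and $h(u)=0$.

Each family of instances is specified by nondecreasing maps $\psi_1,\dots,\psi_N$, with $\psi_0$ the identity. Put $s(x):=\max_i\psi_i(p_i(x))$, and let $I=I(x)$ be the *smallest* maximizing index.

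**(i) Inexact convex.** Let $\beta=\nu/128$. Let $\psi_i(t)=a$ if $|t-a|\le2\beta a$, and $\psi_i(t)=t$ otherwise. The objective is $F=\ell h$, and the response is $(\ell p_I(x),\ell\nabla p_I(x))$.

**(ii) Quasiconvex.** Let $\beta=1/8$, $\psi_i(t)=\min\{t,\ a/2+4^{-i}(t-a/2)\}$ and $F=\ell s$.

**(iii) Feasibility.** Let $\beta=1/8$, $\psi_i(t)=a/2+4^{-i}(t-a/2)$ and $\phi=\ell(s-a/2)$.

**(iv) Exact convex.** Let $\beta=\tau$, $\psi_i(t)=(1-i/(2N))\,t$ and $F=\ell s$.

In (ii)–(iv), the response consists of the exact value and the vector $\ell\,\psi_I'(p_I(x))\nabla p_I(x)$, where $\psi_I'$ is the right derivative. In (i) and (iv), all $n$ components and their oracles are identical.

In every family, $\tau\le\beta\le1/8$ and

$$\psi_i(t)\le t\quad(t\ge a),\qquad\quad \psi_i(a+2\tau a)\le\psi_j(a-2\beta a)\quad(1\le j<i\le N).\tag{4}$$

The first inequality is immediate. For the second:

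- in (i), both sides equal $a$;
- in (ii) and (iii), it follows from $\frac14(\frac12+2\tau)\le\frac14=\frac12-2\beta$;
- in (iv), it follows from $(1-\frac1{2N})(1+2\tau)\le1-2\tau$.

Finally, define the cones

$$H_j:=\{x\in\mathbb R^d:\langle x,v_j\rangle>\beta\|P_jx\|\},\qquad 1\le j\le N.$$

**Lemma A1** (Class membership and accuracy)**.** *Families (i)–(iv) lie in $\mathfrak F^\nu$, $\mathfrak Q$, $\mathfrak S$ and $\mathfrak F^0$, respectively. On each instance, a pair that solves the class outputs a point of $H_N$ with probability at least $7/8$.*

*Proof.* All four functions are $\ell$-Lipschitz, and those in (i), (iii) and (iv) are convex.

*Oracles.* In (i), the response is a tangent plane of the convex function $\ell p_I\le F$. Since $|\psi_i(t)-t|\le2\beta a$, we have $p_I\ge h-4\beta a$. The error is therefore at most $4\beta\ell a=\nu\alpha$. In (iii) and (iv), the response is a subgradient of an active convex piece.

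In (ii), each $\psi_i$ is strictly increasing, so $F$ is a maximum of quasiconvex functions. If $F(z)\le F(x)$, then $p_I(z)\le p_I(x)$, and hence $\langle\nabla p_I(x),z-x\rangle\le0$. The returned vector can vanish only if $I=0$ and $V_N(x)=0$, in which case $F(x)<0$.

*Growth.* For $w\in\mathcal W$, the inequality $\|w\|\le D=\|u\|$ gives

$$h(w)\ge\frac1N\sum_{i=1}^Np_i(w)=\frac{D^2-\langle w,u\rangle}{Na}\ge\frac{\|w-u\|^2}{2Na}=2a\left(\frac{\|w-u\|}{D_\alpha}\right)^2.$$

In (i), (ii) and (iv), we have $F(u)=0$ and

$$F(w)\ge\frac\ell2\min\{h(w),a/2\},\qquad w\in\mathcal W.\tag{5}$$

Now $\|w-u\|\le D_\alpha\le R$, $\ell a=32\alpha$, $\theta\ge2$ and $\lambda D_\alpha^\theta\le\alpha$. Therefore

$$F(w)\ge8\alpha\left(\frac{\|w-u\|}{D_\alpha}\right)^2\ge\lambda\|w-u\|^\theta.$$

Thus $F^\star=0$, and $F$ has growth.

*Margin.* In (iii), $\{\phi\le0\}=\{h\le a/2\}$. This set contains the ball of radius $a/2\ge32D/\sqrt K\ge\gamma$ about $u$.

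*Accuracy.* If $h(w)\le a/2$, then $\langle w,v_N\rangle\ge a/2$, and $\|P_Nw\|\le3a/4$ by (3). Hence $w\in H_N$, which settles (iii). In the other families, (5) gives $F\ge8\alpha$ on $\mathcal W\setminus H_N$, and Markov's inequality applies. □

## A.2 Later directions remain hidden

Let $\mathcal O_j$ be the oracle obtained by using $V_j$ and $g_j$ in the piece $p_0$ and keeping only the indices $0,\dots,j$. It depends only on $v_1,\dots,v_j$, and its responses are admissible. The true oracle is $\mathcal O_N$.

Call $x$ *$j$-typical* if

$$|\langle g_j(x),v_i\rangle|\le\tau\quad\text{and}\quad|\langle x,v_i\rangle|\le\tau\|P_jx\|\qquad\text{for all }i>j.$$

**Lemma A2** (Agreement of oracles)**.** *Let $1\le j\le N$. If $x$ is $j$-typical and $x\notin H_j$, then $\mathcal O_j(x)=\mathcal O_N(x)$.*

*Proof.* Typicality gives $g_j(x)\in\mathcal C_N\subseteq\mathcal C_j$. Hence $V_N(x)=V_j(x)=:V$. The maximizers over $\mathcal C_N$ form a subset of those over $\mathcal C_j$, and this subset contains $g_j(x)$. So $g_N(x)=g_j(x)$. It remains to show that $I(x)\le j$.

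Suppose that $I>j$. Typicality and (3) give $p_I(x)\le a+\tau V$. Since $I$ is the smallest maximizing index, the first part of (4) yields

$$V-a/4<\psi_I(p_I(x))\le a+\tau V.$$

Thus $V<2a$, and so $p_I(x)\le a+2\tau a$. The second part of (4) now gives

$$\psi_j(p_j(x))<\psi_I(p_I(x))\le\psi_j(a-2\beta a).$$

By monotonicity, $p_j(x)<a-2\beta a$. Hence $\langle x,v_j\rangle>2\beta a>\beta V\ge\beta\|P_jx\|$, which contradicts $x\notin H_j$. □

The lemma needs no bound on $\|x\|$, so it covers queries outside $\mathcal W$.

**Lemma A3** (Cap probabilities)**.** *For every fixed $x$ and $1\le j\le N$,*

$$\mathbb P(x\text{ is not }j\text{-typical}\mid v_1,\dots,v_j)\le4Ne^{-\tau^2d/4},$$

$$\mathbb P(x\in H_j\mid v_1,\dots,v_{j-1})\le e^{-\beta^2d/8}.$$

*Proof.* For $U$ uniform on the unit sphere of $\mathbb R^m$ and $\|z\|\le1$, the standard cap bound is $\mathbb P(\langle U,z\rangle>t)\le e^{-mt^2/2}$. Given an initial segment of the frame, each later vector is uniform on the unit sphere of a subspace of dimension at least $d/2$. A union bound gives the first claim.

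For the second, put $z=P_{j-1}x$. Then $\langle x,v_j\rangle=\langle z,v_j\rangle$ and $\|P_jx\|^2=\|z\|^2-\langle z,v_j\rangle^2$. So $x\in H_j$ implies $\langle z,v_j\rangle>\beta\|z\|/\sqrt2$. □

## A.3 The costs of the stages add

Call an integer $B\ge1$ a *stage bound* if the following holds for every $j$ and all fixed $v_1,\dots,v_{j-1}$. Any procedure that makes fewer than $B$ evaluations of $\mathcal O_j$ through an allowed proxy, and then lists at most $NB$ points, lists a point of $H_j$ with probability at most $1/20$. The probability is over $v_j$ and the randomness of the procedure and the proxy.

**Lemma A4** (Direct sum)**.** *Suppose that $B$ is a stage bound and*

$$\tau^2d\ge640\log(N^2B).\tag{6}$$

*If a pair interacting with $\mathcal O_N$ outputs a point of $H_N$ with probability at least $7/8$, then its expected cost, averaged over the frame, is at least $NB/8$.*

*Proof.* Suppose that the expected cost is smaller. Truncate the optimizer so that it outputs $0$ instead of submitting a batch that would raise the total count above $NB/4$. A run that never stops is also assigned output $0$. By Markov's inequality, the truncated pair outputs a point of $H_N$ with probability at least $3/8$.

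*An ideal run.* Run the truncated pair with the same frame and random seeds, together with a counter $j$ that starts at $1$. When a batch is submitted, increase $j$ for as long as $j<N$ and the batch contains a point of $H_j$. Then answer the batch with $\mathcal O_j$. *Stage $j$* is the period during which the counter equals $j$. The optimizer does not see the counter.

Through the end of stage $j$, the ideal run reads only the seeds and $v_1,\dots,v_j$. Conditional on these, the remaining vectors keep their uniform distribution.

*The two runs agree.* A query answered in stage $j<N$ lies outside $H_j$, and a query answered in stage $N$ receives the true response. There are at most $NB/4$ queries. By Lemmas A2 and A3, some ideal response differs from the true one with probability at most $N^2Be^{-\tau^2d/4}\le1/20$. Outside this event, the ideal and real runs coincide.

*Stopping early fails.* If the ideal run ends with $j<N$, its output was produced without reading $v_N$. By Lemma A3, the probability that this happens and the output lies in $H_N$ is at most $e^{-\beta^2d/8}\le1/20$.

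*Reaching stage $N$ is unlikely.* Call stage $j<N$ *short* if it is completed after fewer than $B$ evaluations have been answered in it.

Condition on $v_1,\dots,v_{j-1}$ and on the record at the start of stage $j$, including the pending batch. Continue the optimizer against $\mathcal O_j$ without testing membership in $H_j$. Stop when it halts or submits a batch that would bring the stage count to $B$ or more. Leave that batch unanswered, and list all points submitted in this continuation. If stage $j$ is short, the list meets $H_j$. Hence each stage is short with probability at most $1/20$.

At most $N/4$ stages contain $B$ or more evaluations. Reaching stage $N$ therefore requires at least $N-1-N/4\ge N/2$ short stages. By Markov's inequality, this has probability at most $1/10$.

Altogether, the truncated real run outputs a point of $H_N$ with probability at most $1/20+1/20+1/10<3/8$, a contradiction. □

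## A.4 Proofs of Theorems 4.1 and 4.2

Put

$$b_*:=\max\left\{\sqrt{\frac{\beta^2d}{640\rho}},\ \frac{\beta^2d}{640\,\bar m\rho}\right\},\qquad B:=\lfloor b_*\rfloor+1.$$

Then $\max\{1,b_*\}\le B\le2\Psi$, so the dimension hypothesis implies (6) for large $C$. We show that $B$ is a stage bound.

*Information supplied.* Group privacy for zCDP (Bun & Steinke, 2016, Proposition 1.9) implies that the reply laws for any two admissible arrays of length $M$ have relative entropy at most $\rho M^2$. By convexity of relative entropy, such a reply carries at most $\rho M^2$ nats about $v_j$, conditional on the preceding history.

Let $Z$ consist of the procedure's seed and all replies. The batch sizes satisfy $\sum_tM_t\le B-1\le b_*$ and $M_t\le\bar m$. The chain rule bounds the mutual information by

$$\mathrm I(v_j;Z)\le\rho\,\mathbb E\sum_tM_t^2\le\rho\,b_*\min\{b_*,\bar m\}\le\frac{\beta^2d}{640}.\tag{7}$$

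*Information required.* Let $q$ be the probability that the list meets $H_j$. If $Z$ and $v_j$ were independent, Lemma A3 and (6) would bound this probability by $NBe^{-\beta^2d/8}\le e^{-\beta^2d/16}$. Data processing for relative entropy therefore gives

$$\mathrm I(v_j;Z)\ge q\,\frac{\beta^2d}{16}-\log2.$$

By (6), $\log2\le\beta^2d/640$. Together with (7), this yields $q\le1/20$.

Lemmas A1 and A4 now bound the worst-case expected cost below by $NB/8\ge k\max\{1,b_*\}/2^{16}$. Family (i) proves Theorem 4.1. Families (ii) and (iii) prove Theorem 4.2. □

**Remark A5** (Information-limited proxies)**.** Privacy entered only through (7). If instead each reply consists of at most $\Gamma\ge1$ bits, then $\mathrm I(v_j;Z)\le\Gamma(B-1)$. Taking $b_*=\beta^2d/(640\Gamma)$ gives, for $d\ge Ck^2\log(kd)$, the lower bound $\Omega(k\max\{1,\nu^2d/\Gamma\})$ for $\mathfrak F^\nu$. For $\mathfrak Q$ and $\mathfrak S$ it gives $\Omega(k\max\{1,d/\Gamma\})$.

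## A.5 Proof of Theorem 4.3

Use family (iv) with $k=K$, and put

$$b:=\left\lfloor\frac1\epsilon\log\left(1+\frac{\epsilon}{40\delta}\right)\right\rfloor,\qquad B:=b+1.$$

Concavity of the logarithm gives $B\ge\Phi/40$. Also $B\le1/\delta$ and $e^{\epsilon b}\le1/\delta$. In particular, (6) holds for large $C$.

Consider a procedure that makes at most $b$ evaluations of $\mathcal O_j$. In hybrid $t$, its first $t$ evaluations are answered by $\mathcal O_j$ and the rest by $(0,0)$. Let $q_t$ be the probability that its list meets $H_j$.

For fixed $v_j$, hybrids $t-1$ and $t$ agree until the round containing evaluation $t$. In that round their response arrays differ in at most one entry, and afterwards they apply the same rules. Hence $q_t\le e^\epsilon q_{t-1}+\delta$. Hybrid $0$ does not read $v_j$, so Lemma A3 gives

$$q_b\le e^{\epsilon b}NBe^{-\tau^2d/8}+\delta\,\frac{e^{\epsilon b}-1}{e^\epsilon-1}\le\frac N{\delta^2}e^{-\tau^2d/8}+\frac1{40}\le\frac1{20}.$$

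Thus $B$ is a stage bound, and Lemmas A1 and A4 complete the proof. □

# B Proofs for the Upper Bounds

## B.1 Proof of Lemma 5.1

Directions are computed separately from each response and lie in $\mathbb B(L)$. Replacing one response therefore changes at most one direction.

*zCDP proxies.* We use the estimator of Anonymous (2026, Lemma 5.1). Let $m=\min\{\bar m,\lceil\sqrt{2d/\rho}\rceil\}$ and $r=\lceil2d/(\rho m^2)\rceil$. One reply is the average of $m$ independently sampled directions plus $\mathcal N(0,2L^2I_d/(\rho m^2))$ noise. The average has sensitivity $2L/m$, so the reply is $\rho$-zCDP. The mean of $r$ replies is unbiased and has second moment at most $L^2+2dL^2/(\rho m^2r)\le2L^2$. It costs $mr=O(\Psi)$ evaluations.

*Approximate privacy.* We use a stability-based release (Dwork & Lei, 2009), with release probabilities as in Desfontaines et al. (2022). Let $M=\lceil\Phi\rceil$, and submit $2M$ copies of $(w,i)$ for one uniform index $i$. On an arbitrary array, let $t$ be the amount by which the largest multiplicity of a direction exceeds $M$, or $0$ if it does not exceed $M$. The proxy releases the majority direction with probability

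$$\pi(t):=\min\left\{\frac12,\ \delta\,\frac{e^{\epsilon t}-1}{e^\epsilon-1}\right\},$$

and releases $\perp$ otherwise.

For neighboring arrays, the values of $t$ differ by at most one. If both are positive, the majority directions agree. We have $\pi(0)=0$ and $\pi(t)\le\pi(t+1)\le e^\epsilon\pi(t)+\delta$. Since $\pi(t)\le1/2\le1-\pi(t+1)$, we also have

$$1-\pi(t)\le1-\pi(t+1)+(e^\epsilon-1)\pi(t)+\delta\le e^\epsilon(1-\pi(t+1))+\delta.$$

So the reply is $(\epsilon,\delta)$-private.

On the true array $t=M$, and $\pi(M)=1/2$ because $\epsilon/(e^\epsilon-1)\ge1/2$. Let $\widehat G$ be twice the released direction, or $0$ after $\perp$. It is unbiased and has second moment at most $2L^2$. Since $\Phi\ge1$, its cost is $2M=O(\Phi)$. □

## B.2 Proof of Theorem 5.2

*One phase.* Suppose that $w^\star\in\mathcal W$ is determined at the start of a phase, and that $\langle G(w),w-w^\star\rangle\ge e(w)$ on $\mathcal W$. Nonexpansiveness of projection and Lemma 5.1 give

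$$\mathbb E\|w_{t+1}-w^\star\|^2\le\mathbb E\|w_t-w^\star\|^2-2\eta\,\mathbb E\,e(w_t)+2\eta^2L^2.$$

Summing over $t$ shows that the output $\widehat w$ satisfies

$$\mathbb E\,e(\widehat w)\le\frac{\mathbb E\|w_0-w^\star\|^2}{2\eta T}+\eta L^2.\tag{8}$$

*Growth classes.* Let $w^\star$ be the minimizer nearest to $w_0$. For $\mathfrak F^\nu$, averaging Definition 3.4 over the components shows that we may take $e=F-F^\star-\alpha/8$.

The same choice works for $\mathfrak Q$. If $g\ne0$, the point $z=w^\star+(F(w)-F^\star)\,g/(L\|g\|)$ satisfies $F(z)\le F(w)$. Hence $\langle g,z-w\rangle\le0$, which rearranges to $\langle G(w),w-w^\star\rangle\ge F(w)-F^\star$. If $g=0$, then $F(w)=F^\star$.

If $\alpha\ge\lambda R^\theta$, then (8) bounds the expected excess error by $\alpha/4+\alpha/2+\alpha/8<\alpha$.

Otherwise, Lipschitzness and growth bound the initial error by $\Delta_0$. If phase $j$ starts with expected error at most $\Delta_j$, then growth and Jensen's inequality give $\mathbb E\|w_0-w^\star\|^2\le(\Delta_j/\lambda)^{2/\theta}$. By (8), the phase ends with expected error at most

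$$\frac{\Delta_j}4+\frac{\Delta_j}8+\frac\alpha8\le\frac{\Delta_j}2.$$

The final expected error is therefore at most $\alpha$. Before rounding, the phase lengths at least double and are bounded by $16K$. There are at most $1+\log_2K$ phases, since $\Delta_0/\alpha\le K$. So the total number of updates is $O(K)$.

*Feasibility.* Take $\mathcal W=\mathbb B(D)$ and $w_0=0$, and let $w^\star$ be the center of the feasible ball. If $\phi(w)>0$, then $g\ne0$ and $\langle g,z-w\rangle<0$ for every feasible $z$. Choosing $z=w^\star+\gamma g/\|g\|$ shows that we may take $e(w)=L\gamma\,\mathbf 1\{\phi(w)>0\}$. With $\eta=\gamma/(16L)$ and $T=\lceil128K\rceil$, inequality (8) gives $\mathbb P(\phi(\widehat w)>0)\le1/8$.

In every case there are $O(K)$ updates, and Lemma 5.1 bounds the cost of each. □
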